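# The Resolution and Robustness of Maximum Entropy Prediction Markets in High Dimension

Claude

*Autonomous unpublished manuscript*

In this paper, we study how much the closing prices of a prediction market can reveal about a high-dimensional outcome. The market has $m$ arbitrary bounded securities, fixed in advance, over the unit ball of $\mathbf R^d$, where $d\to\infty$ and $m$ is superpolynomial but subexponential in $d$. We show that, on claims depending on a fixed number of linear indices of the outcome, the best such market acts as an ideal low-pass filter with cutoff frequency $(2/\pi+o(1))\log m$. One market attains this cutoff for all such claims at once. Consequently, under the best securities, two beliefs with the same prices can be $(\pi^2/2+o(1))/\log m$ apart in max-sliced Wasserstein distance, and no further.

We then consider a large market in which honest traders sample from $N(\mu,I_d)$, with $|\mu|\le d$, and a fixed fraction $\epsilon<1/2$ of the traders act on fabricated data. For superpolynomial $m$ with $\log m=o(\sqrt d)$, the minimax error with which closing prices determine $\mu$ is

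$$(1+o(1))\,\frac{\pi}{2}\,\arcsin\Big(\frac{\epsilon}{1-\epsilon}\Big)\,\frac{\sqrt d}{\log m}.$$

The error can be kept bounded in $d$ if and only if $m=\exp(\Omega(\sqrt d))$. For $m=d^a$ with $a\ge2$, our upper and lower bounds agree asymptotically up to the factor $a/(a-1)$.

Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics; I.2.6 [**Artificial Intelligence**]: Learning

Additional Key Words and Phrases: Security Design, Maximum Entropy, Robust Statistics, Band-Limited Functions

## 1. INTRODUCTION

We pursue two questions raised by the maximum entropy markets of Abernethy et al. [2014a; 2014b]. The first concerns the meaning of the market state. Those authors build a market on any finite list of statistics and read its state as the maximum entropy distribution with the quoted prices. They suggest using this distribution to answer questions on which no security was traded. How accurate can such answers be, if the statistics are chosen as well as possible?

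The second concerns robustness. They bound the damage that malicious traders can do over repeated markets, and they speculate that robust statistics might supply robust scoring rules. How robust can a single market be, when no trader has a track record?

In high dimension both questions are governed by the frequency $(2/\pi)\log m$, where $m$ is the number of securities. For $m$ superpolynomial and subexponential in the dimension, a market can convey everything below this frequency about every fixed-dimensional projection of a belief. In the worst case it conveys nothing more (Theorem 3.1). From this we obtain the accuracy of the market state (Theorem 4.1) and, for Gaussian data and $\log m=o(\sqrt d)$, the minimax error under manipulation (Theorem 5.1), each with its exact leading constant. All of our results concern securities fixed in advance and an observer who sees only the exact closing prices.

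The question of which securities suffice goes back to Ross [1976], and Chen et al. [2012] study it for prediction markets. These works ask for exact spanning or exact informativeness.

On the statistical side, a contaminated Gaussian mean can be estimated with dimension-free error from raw samples [Diakonikolas et al. 2016]. For small fixed $\epsilon$, polynomially many adaptively chosen expectations also suffice [Diakonikolas et al. 2017]. Simple estimators such as the geometric median have error of order $\epsilon\sqrt d$ [Lai et al. 2016]. Closing prices are non-adaptive expectations. Dagan and Feldman [2020] prove exponential lower bounds for such queries, answered with noise, in large-margin classification and convex optimization.

The work closest in technique is that of Razborov [2003], Shalev-Shwartz et al. [2011] and Daniely et al. [2014], whose methods already point to a cutoff of order $\log m$. We add the exact cutoff, its validity for every bounded continuous payoff on finitely many indices, and the solution of the robust aggregation problem. We credit individual tools where they are used.

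## 2. NOTATION AND DEFINITIONS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. Logarithms are natural. Limits are taken as $d\to\infty$, along any sequence of dimensions. Unless stated otherwise, $m=m(d)$ satisfies

$$m\ge d^2,\qquad \log m=o(d). \tag{1}$$

### 2.1. Markets and Replication

A *market* on an outcome space $\mathcal X$ is a vector $\phi$ of at most $m$ bounded measurable functions, the securities. Given a base measure $\nu$, the maximum entropy market maker uses the cost function

$$C(\theta)=\log\int_{\mathcal X}\exp\langle\theta,\phi(x)\rangle\,\nu(dx).$$

A risk-neutral trader with belief $p$ moves the prices to $\mathbf E_p[\phi]$. Our lower bounds use only this fact, so they apply to other cost functions as well.

Let $V$ be the span of the securities and the constant function. The *replication error* of a bounded claim $f$ is

$$\operatorname{err}(f)=\inf_{g\in V}\|f-g\|.$$

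The following standard duality relates replication to information.

**LEMMA 2.1.**

*(a) The supremum of $\mathbf E_p[f]-\mathbf E_{p'}[f]$ over beliefs $p,p'$ with the same prices is $2\operatorname{err}(f)$.*

*(b) Let $\kappa=\epsilon/(1-\epsilon)$. If the functional $\mathbf E_p-\mathbf E_{p'}$ has norm less than $2\kappa$ on $V$, then there are distributions $q,q'$ such that $(1-\epsilon)p+\epsilon q$ and $(1-\epsilon)p'+\epsilon q'$ have the same prices.*

PROOF. Take any finite-dimensional space of bounded functions containing the constants, and consider the linear functionals on it that vanish on constants. Those of the form $\mathbf E_{q'}-\mathbf E_q$ make up a convex set with support function $g\mapsto\sup g-\inf g$. This is also the support function of the ball of radius 2. Convex sets with the same closure have the same interior, so every such functional of norm less than 2 has the form $\mathbf E_{q'}-\mathbf E_q$.

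For (b), apply this on $V$ to $(\mathbf E_p-\mathbf E_{p'})/\kappa$. In (a) the upper bound is immediate. For the lower bound, the Hahn–Banach theorem gives a functional on $V+\mathbf Rf$ of norm at most 1 that vanishes on $V$ and takes the value $\operatorname{err}(f)$ at $f$. Multiply it by any positive number less than 2. □

### 2.2. Band-Limited Functions

Let $\mathcal B_k$ be the space of bounded continuous real functions on $\mathbf R^k$ whose distributional Fourier transform is supported in the closed unit ball. We use three classical facts.

- **(F1)** A bounded continuous real $G$ is in $\mathcal B_k$ if and only if it extends to an entire function bounded by a polynomial in $|z|$ times $e^{|\operatorname{Im}z|}$ [Hörmander 1983]. In that case $|G(z)|\le\|G\|e^{|\operatorname{Im}z|}$ [Boas 1954]. By Montel's theorem, the unit ball of $\mathcal B_k$ is therefore compact under locally uniform convergence.
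- **(F2)** If $G\in\mathcal B_k$ and $\|G\|\le1$, then $|\nabla G|^2+G^2\le1$. This is the Duffin–Schaeffer inequality [Boas 1954], applied on each line. In particular $G$ is 1-Lipschitz. If $k=1$ and $G$ is odd, then $G(z)\le\sin z$ on $[0,\pi/2]$.
- **(F3)** Every bounded 1-Lipschitz function on $\mathbf R$ is within $\pi/2$ of a function in $\mathcal B_1$. This is the Favard–Krein theorem [Achieser 1956].

## 3. THE BANDWIDTH OF A MARKET

### 3.1. The Model

Let $\mathcal X$ be the unit ball of $\mathbf R^d$. A claim on $k$ indices pays $F(\sigma U^\top x)$, where $U$ is a $d\times k$ matrix with orthonormal columns and $F:\mathbf R^k\to\mathbf R$ is bounded and continuous. The scale $\sigma$ sets how finely the claim discriminates. The designer does not know which indices will be of interest, so we define

$$\operatorname{err}(F,\sigma)=\sup_U\ \operatorname{err}\big(x\mapsto F(\sigma U^\top x)\big),\qquad D(F)=\inf_{G\in\mathcal B_k}\|F-G\|.$$

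**THEOREM 3.1 (Bandwidth).** *Assume (1).*

*(a) Let $\sigma\ge\frac2\pi\log m$. For every sequence of markets and every fixed $k$ and $F$,*

$$\liminf\ \operatorname{err}(F,\sigma)\ge D(F).$$

*(b) Fix $\eta\in(0,1)$ and let $\sigma=(1-\eta)\frac2\pi\log(m/d)$. There is a sequence of markets such that, for each $k$ and all sufficiently large $d$,*

$$\operatorname{err}(G,\sigma)\le\|G\|/\sigma^2\quad\text{for all }G\in\mathcal B_k.$$

*In particular, $\limsup\operatorname{err}(F,\sigma)\le D(F)$ for every fixed $k$ and $F$.*

When $m$ is superpolynomial we have $\log(m/d)\sim\log m$, so the two parts identify the same cutoff.

*Example 3.2.* Suppose that $F(j\ell)=(-1)^ja$ for all integers $j$, where $a>0$ and $0<\ell<\pi$. We claim that $D(F)\ge a$. Otherwise some $G\in\mathcal B_1$ has $(-1)^jG(j\ell)>0$ for all $j$. Take a Schwartz function $W\ge0$ with $W(0)>0$ and with spectrum so narrow that $GW$ has spectrum inside $(-\pi/\ell,\pi/\ell)$. Poisson summation gives $\sum_j(-1)^j(GW)(j\ell)=0$, a contradiction.

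Thus $F(z)=\cos\lambda z$ has $D(F)=1$ for $\lambda>1$. For superpolynomial $m$, the best worst-case replication error of the waves $\cos\langle\omega,x\rangle$ therefore jumps from $o(1)$ to $1-o(1)$ as $|\omega|/\log m$ crosses $2/\pi$.

### 3.2. The Limits of Any Market

We average the replicating portfolios over all directions and show that the result extends to a bounded analytic function on a disc. Averaging combined with a trace norm bound is the method of Razborov [2003]. Daniely et al. [2014] use a related symmetrization on the sphere.

*Definition 3.3.* A function $h:[-1,1]\to[-1,1]$ is a *profile* if

$$h(t)=\mathbf E\Big[H\big(t+i\sqrt{1-t^2}\,\xi\big)\Big],\qquad H(z)=\sum_{j\ge0}c_jz^j,\qquad\sum_j|c_j|\le\sqrt{m+1},$$

where $\xi$ is a random variable in $[-1,1]$ with $\Pr(|\xi|>r)\le2e^{-dr^2/4}$ for all $r>0$.

An average of profiles with the same $\xi$ is again a profile.

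**LEMMA 3.4.** *Let $n\ge d/2+1$, and let $V'$ be a space of bounded measurable functions on the sphere $S^{n-1}$, of dimension at most $m+1$. Let $u\mapsto f_u\in V'$ be measurable with finite range and $\|f_u\|\le1$. If $(u,v)$ is a uniformly random orthonormal pair in $\mathbf R^n$, then*

$$h(t)=\mathbf E\Big[f_u\big(tu+\sqrt{1-t^2}\,v\big)\Big]$$

*is a profile, and the law of its $\xi$ depends only on $n$.*

PROOF. Let $(A_tf)(u)=\mathbf E_v[f(tu+\sqrt{1-t^2}\,v)]$. This operator is a contraction on $L^2$ of the uniform distribution. By the Funk–Hecke and Laplace formulas [Müller 1966], it multiplies spherical harmonics of degree $j$ by

$$\mathbf E\big[(t+i\sqrt{1-t^2}\,\xi)^j\big],$$

where $\xi$ is a coordinate of a uniform point of $S^{n-2}$. The standard cap bound $\Pr(|\xi|>r)\le2e^{-(n-1)r^2/2}$ gives the required tail.

Let $e_1,e_2,\dots$ be an orthonormal basis for the image of $V'$ in $L^2$, and write $f_u=\sum_la_l(u)e_l$. Then $\sum_la_l(u)^2\le1$. Null sets play no role, since there are finitely many $f_u$ and the point $tu+\sqrt{1-t^2}\,v$ is uniform. Hence $h(t)=\sum_l\langle a_l,A_te_l\rangle$.

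Let $\Pi_j$ be the projection onto harmonics of degree $j$. Then $h$ has the required form with $c_j=\sum_l\langle\Pi_ja_l,\Pi_je_l\rangle$. Two applications of Cauchy–Schwarz give

$$\sum_j|c_j|\le\sum_l\|a_l\|_{L^2}\le\sqrt{m+1}.\qquad\square$$

The next lemma is the source of the constant $2/\pi$. Such uses of the maximum principle for series with bounded coefficients appear in Borwein et al. [1999] and Polyanskiy et al. [2017].

**LEMMA 3.5.** *Let $\sigma\ge\frac2\pi\log m$ and fix $L$. For every profile $h$ there is $G\in\mathcal B_1$ with $\|G\|\le1$ such that*

$$\sup_{|z|\le L}|h(z/\sigma)-G(z)|=o(1),$$

*where the $o(1)$ is uniform over profiles.*

PROOF. It suffices to show that any sequence of profiles has a subsequence along which $h(z/\sigma)$ converges locally uniformly to such a $G$.

Let $r=(\log m/d)^{1/4}$, which tends to 0, and let $\rho=1-2r$. Define

$$\tilde h(z)=\mathbf E\Big[\mathbf 1_{|\xi|\le r}\,H\big(z+i\sqrt{1-z^2}\,\xi\big)\Big].$$

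For complex $|z|<\rho$, the argument of $H$ has modulus at most $\rho+\sqrt2\,r<1$. So $\tilde h$ is analytic there and bounded by $\sqrt{m+1}$. At real points,

$$|\tilde h-h|\le2\sqrt{m+1}\,\exp\big(-\tfrac14\sqrt{d\log m}\big)=o(1).$$

The function $\tanh$ maps the strip $|\operatorname{Im}w|<\pi/4$ onto the unit disc. Hence $\Psi(w)=\tilde h(\rho\tanh w)$ is bounded by $\sqrt{m+1}$ on this strip and by $1+o(1)$ on the real line. Hadamard's three lines theorem gives

$$|\Psi(z/\sigma)|\le(1+o(1))\exp\Big(\frac{2\log(m+1)}{\pi\sigma}\,|\operatorname{Im}z|\Big),\qquad|\operatorname{Im}z|<\frac{\pi\sigma}4 .$$

By Montel's theorem, a subsequence of $\Psi(z/\sigma)$ converges locally uniformly to an entire $G$ with $|G(z)|\le e^{|\operatorname{Im}z|}$. For real $z$ we have $h(z/\sigma)=\Psi(\operatorname{artanh}\frac{z}{\rho\sigma})+o(1)$, and $\sigma\operatorname{artanh}\frac z{\rho\sigma}\to z$ locally uniformly. So $h(z/\sigma)$ converges to $G$. In particular $G$ is real on the real line, and $G\in\mathcal B_1$ by (F1). □

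PROOF OF THEOREM 3.1(a). Rescale so that $\|F\|\le1/3$, and pass to a subsequence along which $\operatorname{err}(F,\sigma)$ converges to its lower limit $E$. Choose $f_U\in V$ within $\operatorname{err}(F,\sigma)+1/d$ of the claim $F(\sigma U^\top x)$. By compactness of the set of $U$, the choice can be made measurable with finite range. Since $\operatorname{err}(F,\sigma)\le\|F\|$, we have $\|f_U\|\le1$.

For $y$ in the unit ball of $\mathbf R^k$, let

$$g(y)=\mathbf E\Big[f_U\big(Uy+\sqrt{1-|y|^2}\,v\big)\Big],$$

where $U$ is uniformly random and $v$ is a uniform unit vector orthogonal to its columns. Then

$$|g(z/\sigma)-F(z)|\le E+o(1)\qquad\text{for }|z|\le\sigma. \tag{2}$$

Consider a line in $\mathbf R^k$ with unit direction $e$, through a point $y_0\perp e$ with $|y_0|<1$. Put $a=\sqrt{1-|y_0|^2}$, and condition on the restriction of $U$ to $e^\perp$. Then $u=Ue$ and $v$ form a uniform orthonormal pair in a space of dimension $d-k+1$. At $y=y_0+ate$, the function $f_U$ is evaluated at

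$$Uy_0+a\big(tu+\sqrt{1-t^2}\,v\big).$$

Apply Lemma 3.4 to the functions $w\mapsto f(Uy_0+aw)$, $f\in V$, and average over the conditioning. This shows that $t\mapsto g(y_0+ate)$ is a profile.

For lines meeting the ball $|y|\le L/\sigma$ we have $a\to1$ uniformly. By Lemma 3.5 and (F2), on every segment in $\{|z|\le L\}$ the function $g(z/\sigma)$ is then within a uniform $o(1)$ of a 1-Lipschitz function in the unit ball of $\mathcal B_1$. The Arzelà–Ascoli argument gives a subsequence converging locally uniformly to a bounded continuous $G$ on $\mathbf R^k$. By (F1), the restriction of $G$ to every line lies in $\mathcal B_1$.

Let $W$ be a Schwartz function on $\mathbf R$ whose Fourier transform vanishes near $[-1,1]$. Then $\int G(z-te)W(t)\,dt=0$ for every $z$ and every unit $e$, that is, $\widehat W(\langle\omega,e\rangle)\widehat G=0$. So $\widehat G$ is supported in every slab $|\langle\omega,e\rangle|\le1$, and hence in the unit ball. Now (2) gives $D(F)\le\|F-G\|\le E$. □

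### 3.3. An Optimal Market

The Taylor coefficients of $\cos\sigma t$ have total size about $e^\sigma$, which is too large for our purposes. Running the conformal map of Lemma 3.5 in reverse reduces this to about $e^{\pi\sigma/4}$.

**LEMMA 3.6.** *Fix $0<\delta\le1/3$. For all large $s$, all $|\lambda|\le s$ and all $b$, there are real numbers $h_j$ with*

$$\sup_{|t|\le1}\Big|\cos(\lambda t+b)-\sum_{j\ge0}h_jt^j\Big|\le e^{-\delta^2s},\qquad\sum_{j\ge0}(j+1)^2|h_j|\le e^{(\pi/4+3\delta)s}.$$

PROOF. It is enough to approximate $e^{i\lambda t}$ with complex coefficients, since we can then multiply by $e^{ib}$ and take real parts. Let $\Lambda=(1+3\delta)s$ and define

$$q(w)=e^{i\lambda(1+\delta)\tanh w},\qquad K(\zeta)=\frac{\sin\Lambda\zeta}{\pi\zeta}\,e^{-\delta s\zeta^2},\qquad Q(w)=\int_{\mathbf R}K(w-y)\,q(y)\,dy.$$

The function $Q$ is entire. We have $|q|=1$ on $\mathbf R$ and $|\sin(\Lambda\zeta)/\zeta|\le\Lambda e^{\Lambda|\operatorname{Im}\zeta|}$. Therefore

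$$|Q(w)|\le O(\sqrt s)\,\exp\Big(\frac{\pi\Lambda}4+\frac{\pi^2\delta s}{16}\Big)\qquad\text{for }|\operatorname{Im}w|\le\frac\pi4. \tag{3}$$

For real $w$, write $Q(w)=\int K(\zeta)q(w-\zeta)\,d\zeta$ and move the contour to $\operatorname{Im}\zeta=-\delta$. Split the sine into two exponentials, and move the term containing $e^{i\Lambda\zeta}$ up to $\operatorname{Im}\zeta=\delta$. The residue at 0 contributes exactly $q(w)$. For real $y$,

$$|\operatorname{Im}\tanh(y\pm i\delta)|=\frac{\sin2\delta}{\cosh2y+\cos2\delta}\le\tan\delta\le\delta+\delta^3 .$$

Bounding the two remaining integrals gives, for large $s$,

$$|Q(w)-q(w)|\le O(s^{-1/2})\exp\Big(s\big[-(1+3\delta)\delta+\delta^3+(1+\delta)(\delta+\delta^3)\big]\Big)\le e^{-\delta^2s}.$$

Now let $h(t)=Q(\operatorname{artanh}\frac t{1+\delta})$. It is within $e^{-\delta^2s}$ of $e^{i\lambda t}$ on $[-1,1]$. It is analytic on $|t|<1+\delta$, where it obeys the bound (3). By Cauchy's estimate, $|h_j|$ is at most $(1+\delta)^{-j}$ times that bound. The second claim follows because $3\pi/4+\pi^2/16<3$. □

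We turn the series into securities in two known steps. Tensor powers convert it into an inner product [Krivine 1979; Shalev-Shwartz et al. 2011], and a random projection reduces the dimension [Lee and Shraibman 2009]. We use the lemma of Johnson and Lindenstrauss [1984] in the following form. Given $N$ vectors in a Hilbert space and $0<\gamma<1/2$, some linear map into $O(\gamma^{-2}\log N)$ dimensions changes each pairwise inner product by at most $\gamma$ times the product of the norms.

PROOF OF THEOREM 3.1(b). Choose $0<\delta\le1/3$ with $(1-\eta)(1+14\delta/\pi)<1$. Put

$$s=\sigma+1,\qquad\tau=e^{-\delta^2s},\qquad\Gamma=e^{(\pi/4+3\delta)s}.$$

We first replicate the waves $\cos(\langle\omega,x\rangle+b)$ with $|\omega|\le s$ and $b\in[0,2\pi]$. Write $\omega=\lambda u$ with $|u|=1$. By Lemma 3.6, the wave is within $\tau$ of $\langle\alpha(\omega,b),\beta(x)\rangle$, where

$$\alpha(\omega,b)=\bigoplus_{j\ge0}(j+1)h_j\,u^{\otimes j},\qquad\beta(x)=\bigoplus_{j\ge0}\frac{x^{\otimes j}}{j+1}. \tag{4}$$

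These vectors have norms at most $\Gamma$ and 2, respectively.

Take maximal $(\tau/s)$-separated sets of parameters $(\omega,b)$ and of outcomes $x$. Each has $e^{O(ds)}$ points. Choose a linear map $J$ that preserves the corresponding inner products to within $\tau$. The dimension of its range can be taken to be

$$O(\Gamma^2\tau^{-2}ds)\le d\,e^{(\pi/2+7\delta)s}=o(m).$$

The securities are the coordinates of $\phi(x)=J\beta(\bar x)$, where $\bar x$ is the net point nearest to $x$. A wave is $O(s)$-Lipschitz in $(\omega,b,x)$. So the portfolio $J\alpha(\bar\omega,\bar b)$ at the nearest parameter point replicates it with error $O(\tau)$.

Now let $G\in\mathcal B_k$. Fix a real Schwartz function $W$ on $\mathbf R^k$ with $W(0)=1$ and spectrum in the unit ball, and let $G_1(z)=G(z)W(z/\sigma^4)$. On $|z|\le\sigma$ we have $|G_1-G|=O(\|G\|\sigma^{-3})$. The Fourier transform of $G_1$ is supported in the ball of radius $1+\sigma^{-4}$. By Cauchy–Schwarz and Plancherel, its $L^1$ norm is $O(\|G\|\sigma^{2k})$.

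Fourier inversion thus expresses $G_1(\sigma U^\top x)$ as an integral of waves of frequency at most $s$, with total weight $O(\|G\|\sigma^{2k})$. Hence

$$\operatorname{err}(G,\sigma)=\|G\|\cdot O(\sigma^{-3}+\sigma^{2k}\tau),$$

which is at most $\|G\|/\sigma^2$ for large $d$. □

*Remark.* With the uniform base measure and initial state $\theta=0$, the maximum entropy market on these securities has bounded loss. The securities are constant on the cells of the net, and each cell contains a ball of radius $\tau/(4s)$. Restricting the integral in $C$ to the cell of $x$ gives

$$\langle\theta,\phi(x)\rangle-C(\theta)+C(0)\le d\log(4s/\tau)=O(d\log m).$$

## 4. THE MARKET STATE AS A DISTRIBUTION

We measure the distance between two beliefs by their largest disagreement on a Lipschitz claim written on one index, such as a basket option. This is the max-sliced Wasserstein distance

$$\Delta(p,p')=\sup_{|u|=1}\ \sup_{f\text{ 1-Lipschitz}}\ \mathbf E_p[f(\langle u,x\rangle)]-\mathbf E_{p'}[f(\langle u,x\rangle)].$$

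The *resolution* of a market is the supremum of $\Delta(p,p')$ over beliefs with the same prices. Let $\operatorname{Res}(d,m)$ be its infimum over markets.

**THEOREM 4.1.** *Assume (1). On the unit ball,*

$$(1-o(1))\,\frac{\pi^2}{2\log m}\le\operatorname{Res}(d,m)\le(1+o(1))\,\frac{\pi^2}{2\log(m/d)}.$$

*If $\log m=o(\sqrt d)$, the same bounds hold for $d$ binary events, that is, on $\mathcal X=\{\pm1/\sqrt d\}^d$.*

PROOF. By Lemma 2.1(a), the resolution is twice the supremum of the replication errors of the claims $f(\langle u,x\rangle)$.

For the upper bound, take $\sigma$ and the market from Theorem 3.1(b). We may assume that $f(0)=0$ and that $f$ is constant on each side of $[-1,1]$. Then $F(z)=\sigma f(z/\sigma)$ is 1-Lipschitz and $\|F\|\le\sigma$. By (F3), it is within $\pi/2$ of some $G\in\mathcal B_1$, and $\|G\|\le\sigma+2$. So the resolution is at most $(\pi+o(1))/\sigma$. Let $\eta\to0$. Restricting the market gives the same bound on the cube.

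For the lower bound, let $\sigma=\frac2\pi\log m$ and $\ell<\pi$. Let $F$ be the triangular wave of slope $\pm1$ with $F(j\ell)=(-1)^j\ell/2$. Then $D(F)\ge\ell/2$ by Example 3.2. The function $f(t)=F(\sigma t)/\sigma$ is 1-Lipschitz, so Theorem 3.1(a) shows that the resolution is at least $(\ell-o(1))/\sigma$. Let $\ell\to\pi$.

It remains to prove Theorem 3.1(a) on the cube, for $k=1$ and this $\sigma$. Choose $f_u$ as in its proof. Draw $u$ uniformly from the cube, and obtain $x$ by flipping each coordinate independently with probability $(1-t)/2$. The corresponding averaging operator multiplies Walsh functions of degree $j$ by $t^j$. The proof of Lemma 3.4 then shows that $h(t)=\mathbf E[f_u(x)]$ is a profile with $\xi=0$.

At $t=z/\sigma$, the variable $\sigma\langle u,x\rangle$ has mean $z$ and variance at most $\sigma^2/d=o(1)$. Hence $|h(z/\sigma)-F(z)|\le\operatorname{err}(F,\sigma)+o(1)$ for each fixed $z$. By Lemma 3.5 and (F1), $h(z/\sigma)$ has a subsequential limit in $\mathcal B_1$, and the bound follows as before. □

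In the market of Section 3.3, every belief is therefore within the upper bound of its maximum entropy distribution, up to the slack $\eta$. In any market, and under any rule for turning prices into a distribution, the worst-case error is at least half the lower bound.

*Example 4.2 (Moment Markets).* Suppose that the securities on the ball are the monomials of degree at most $r$. On a diameter, every portfolio is a polynomial of degree at most $r$, so it cannot alternate in sign at $r+2$ points. A triangular wave with $r+2$ equally spaced extrema then shows that the resolution is at least $2/(r+1)$. Thus the statistics $(x,xx^\top)$ of the Gaussian market have resolution at least $2/3$, while the best market with $d^2$ securities has resolution $\Theta(1/\log d)$.

## 5. THE MAXIMUM ENTROPY MARKET WITH ADVERSARIAL TRADERS

### 5.1. The Model

In the aggregation model of Abernethy et al. [2014a], each trader holds sample data and moves the prices to the empirical mean of $\phi$ over all data so far. We take $\mathcal X=\mathbf R^d$ and give each honest trader one sample from $N(\mu,I_d)$, where $|\mu|\le d$. We write $\mathbf E_\mu$ for expectation under this distribution.

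A fraction $\epsilon$ of the traders is malicious. They have the same weight as the others, but act on fabricated samples, and later traders take their trades at face value. In the limit of many traders, the closing prices are

$$(1-\epsilon)\,\mathbf E_\mu[\phi]+\epsilon\,\mathbf E_q[\phi], \tag{5}$$

where the distribution $q$ is arbitrary and may depend on $\phi$ and $\mu$. This is the contamination model of Huber [1964]. It also describes the report of a single expert with a contaminated belief under a maximum entropy scoring rule.

Let $\operatorname{Bias}(d,m)$ be the infimum, over markets and over estimates $\hat\mu$ computed from the prices (5), of $\sup_{\mu,q}|\hat\mu-\mu|$.

**THEOREM 5.1.** *Fix $0<\epsilon<1/2$ and let $\kappa=\epsilon/(1-\epsilon)$. If $m\ge d^2$ and $\log m=o(\sqrt d)$, then*

$$(1-o(1))\,\frac{\pi\arcsin\kappa}2\,\frac{\sqrt d}{\log m}\le\operatorname{Bias}(d,m)\le(1+o(1))\,\frac{\pi\arcsin\kappa}2\,\frac{\sqrt d}{\log(m/d)}.$$

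We prove the two bounds in turn.

### 5.2. Unavoidable Damage

PROOF OF THE LOWER BOUND. Let $\sigma=\frac2\pi\log m$, fix $0<\vartheta<\arcsin\kappa$, and put $t=\vartheta\sqrt d/\sigma$. We show that, for large $d$, every market has a unit vector $u$ such that the means $tu$ and $-tu$ can produce the same prices. Any estimate then errs by at least $t$ on one of them.

Suppose not. By Lemma 2.1(b), for each $u$ there is $f_u\in V$ with $\|f_u\|\le1$ and

$$\mathbf E_{tu}[f_u]-\mathbf E_{-tu}[f_u]\ge2\kappa-1/d.$$

Gaussians depend continuously on their means in total variation, so the slack $1/d$ lets us choose $u\mapsto f_u$ measurable with finite range.

Let $u$ be uniform. A sample from $N(\pm tu,I)$ has the law of

$$R\,\big(\pm Tu+\sqrt{1-T^2}\,v\big),\qquad R^2=(t+Z)^2+Y,\qquad T=(t+Z)/R.$$

Here $(u,v)$ is a uniform orthonormal pair, $Z$ is standard normal, $Y$ is chi-squared with $d-1$ degrees of freedom, and the three are independent. For each value of $R$, Lemma 3.4 applied to the functions $w\mapsto f_u(Rw)$ gives a profile $h_R$. Thus

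$$\kappa-o(1)\le\mathbf E\Big[\frac{h_R(T)-h_R(-T)}2\Big].$$

Since $\sigma\to\infty$ and $\sigma=o(\sqrt d)$, we have $\sigma T\to\vartheta$ in probability. By Lemma 3.5, on $|z|\le2$ the odd part of $h_R(z/\sigma)$ is within a uniform $o(1)$ of an odd function in the unit ball of $\mathcal B_1$. By (F2), the right side is at most $\sin\vartheta+o(1)$. This contradicts $\sin\vartheta<\kappa$. □

### 5.3. Robust Securities

Honest samples lie near a sphere of radius $\sqrt d$ whose center is unknown. We need a market that has full bandwidth around every center at once. Let

$$\psi(y)=y\,e^{(1-|y|^2)/2},\qquad\psi_c(x)=\psi\Big(\frac{x-c}{\sqrt d}\Big).$$

Up to scaling, $\psi$ is the score function of the Welsch M-estimator. It is Lipschitz, maps $\mathbf R^d$ into the unit ball, and fixes the unit sphere.

**LEMMA 5.2.** *Assume (1), fix $\eta\in(0,1)$, and let $\sigma=(1-\eta)\frac2\pi\log(m/d)$. There is a sequence of markets on $\mathbf R^d$ such that, for each $k$ and all large $d$, every claim $G(\sigma U^\top\psi_c(x))$ with $G\in\mathcal B_k$ and $|c|\le d$ has replication error at most $\|G\|/\sigma^2$.*

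PROOF. We repeat the proof of Theorem 3.1(b) for the waves $\cos(\langle\omega,\psi_c(x)\rangle+b)$, with $c$ as an additional parameter. Only the factorization (4) and the nets need to change.

Let $Z\sim N(0,I_d)$, and let $\mathrm{He}_j$ be the monic Hermite polynomial, whose second moment is $j!$. For unit $u$,

$$\mathbf E\big[\mathrm{He}_j(\langle u,Z\rangle)e^{i\langle Z,y\rangle}\big]=(i\langle u,y\rangle)^je^{-|y|^2/2}.$$

Taking $y=\sqrt{j/d}\,(x-c)$ gives, for $j\ge1$,

$$\langle u,\psi_c(x)\rangle^j=\mathbf E\Big[\Big(i^{-j}(e/j)^{j/2}\,\mathrm{He}_j(\langle u,Z\rangle)\,e^{-i\sqrt{j/d}\,\langle Z,c\rangle}\Big)\cdot e^{i\sqrt{j/d}\,\langle Z,x\rangle}\Big].$$

The second factor is a Fourier feature in the sense of Rahimi and Recht [2007]. It depends only on $x$ and has $L^2$ norm 1. The first factor depends only on $(u,c)$ and has $L^2$ norm

$$(e^jj!/j^j)^{1/2}\le(e\sqrt j)^{1/2}\le j+1.$$

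View complex $L^2$ as a real Hilbert space. In (4), replace $u^{\otimes j}$ by the conjugate of the first factor and $x^{\otimes j}$ by the second. The weights $(j+1)^2$ in Lemma 3.6 ensure that the norms are still at most $\Gamma$ and 2.

Take the nets over $|c|\le d$ and $|x|\le3d$. They have $e^{O(d(s+\log d))}=e^{O(ds)}$ points, because $m\ge d^2$. For $|x|>3d$ we have $|\psi_c(x)|\le e^{-d}$, so each wave is within $\tau$ of $\cos b$ there. Set the securities to zero on this region and add its indicator as one more security. All waves are now replicated with error $O(\tau)$, and the Fourier inversion step is unchanged. □

We also need the behavior of these claims on honest data. Let $\chi(y)=ye^{-|y|^2/2}$, which is bounded and 1-Lipschitz. If $x\sim N(\mu,I)$ and $k$ is fixed, then uniformly in $\mu$, $c$ and $U$,

$$\sigma U^\top\psi_c(x)=\sigma U^\top\chi\Big(\frac{\mu-c}{\sqrt d}\Big)+O_P\Big(\frac\sigma{\sqrt d}\Big). \tag{6}$$

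To see this, write $x-\mu=Z_1+Z_2$, where $Z_1$ is the projection onto the span of $\mu-c$ and the columns of $U$. Then

$$U^\top\psi_c(x)=U^\top\chi\Big(\frac{\mu-c+Z_1}{\sqrt d}\Big)\,e^{(1-|Z_2|^2/d)/2},$$

with $|Z_1|=O_P(1)$ and $|Z_2|^2/d=1+O_P(d^{-1/2})$.

### 5.4. Reading the Prices

Let $\mathcal M$ be the set of means in the ball $|\mu|\le d$ that are consistent with the observed prices. We estimate $\mu$ by the center of the smallest ball containing $\mathcal M$.

Pairwise tests would bound only the diameter of $\mathcal M$, and passing to the radius could lose a factor $\sqrt2$. We therefore test several candidates at once. The test is modeled on the "pretty good measurement" of Hausladen and Wootters [1994].

**LEMMA 5.3.** *Let $w_1,\dots,w_N$ be unit vectors spanning $\mathbf R^k$, with $\sum_j\lambda_jw_j=0$ for positive weights $\lambda_j$ summing to 1. Let $0<\vartheta<\pi/2$ and $a\ge\vartheta$. Then there are non-negative $G_j\in\mathcal B_k$ with*

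$$\sum_jG_j\equiv1,\qquad\sum_jG_j(aw_j)\ge1+\sin\vartheta.$$

PROOF. Define the unit vector

$$\gamma(z)=\Big(\cos\frac{|z|}2,\ \frac z{|z|}\sin\frac{|z|}2\Big)\in\mathbf R^{1+k}.$$

Its entries extend to entire functions. For complex $z$ we have $|\operatorname{Im}(\sum_lz_l^2)^{1/2}|\le|\operatorname{Im}z|$, so the entries are bounded by $(1+|z|)e^{|\operatorname{Im}z|/2}$. By (F1), every real quadratic form in $\gamma(z)$ belongs to $\mathcal B_k$. The same holds for $\gamma(\vartheta z/a)$, since $\vartheta\le a$.

Let $\gamma_j=\gamma(\vartheta w_j)$ and $\Sigma=\sum_j\lambda_jw_jw_j^\top$. The matrix $\Sigma$ is positive definite with trace 1. Since $\sum_j\lambda_jw_j=0$,

$$S=\sum_j\lambda_j\gamma_j\gamma_j^\top=\begin{pmatrix}\cos^2(\vartheta/2)&0\\0&\sin^2(\vartheta/2)\,\Sigma\end{pmatrix}.$$

Define

$$G_j(z)=\lambda_j\big\langle S^{-1/2}\gamma_j,\ \gamma(\vartheta z/a)\big\rangle^2.$$

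These functions sum to $|\gamma|^2=1$. By Jensen's inequality and $\operatorname{tr}\Sigma^{1/2}\ge1$,

$$\sum_jG_j(aw_j)=\sum_j\lambda_j\big(\gamma_j^\top S^{-1/2}\gamma_j\big)^2\ge\big(\operatorname{tr}S^{1/2}\big)^2\ge\Big(\cos\frac\vartheta2+\sin\frac\vartheta2\Big)^2=1+\sin\vartheta.\qquad\square$$

PROOF OF THE UPPER BOUND. Use the market of Lemma 5.2, and fix $\vartheta\in(\arcsin\kappa,\pi/2)$. The error term in (6) tends to zero because $\log m=o(\sqrt d)$.

We begin with a necessary condition for consistency. Let $\mu_1,\dots,\mu_N\in\mathcal M$, with $N$ bounded. Let $f_j\ge0$ be claims that sum to 1 and have replication error $o(1)$. There are distributions $p_j\ge(1-\epsilon)N(\mu_j,I)$ that all have the same prices. Hence

$$(1-\epsilon)\,\mathbf E_{\mu_j}[f_j]\le\mathbf E_{p_j}[f_j]=\mathbf E_{p_1}[f_j]+o(1).$$

Summing over $j$ gives

$$\sum_j\mathbf E_{\mu_j}[f_j]\le1+\kappa+o(1). \tag{7}$$

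*For large $d$, the diameter of $\mathcal M$ is at most $\sqrt d$.* Suppose that $\mu_1,\mu_2\in\mathcal M$ are further apart. Let $u$ be the unit vector in the direction of $\mu_1-\mu_2$, and let $c=\mu_1-\sqrt d\,u$, which lies between them. By (6), the statistic $z=\sigma\langle u,\psi_c(x)\rangle$ concentrates at $z_0=\sigma e^{-1/2}$ under $\mu_1$, and at a non-positive value under $\mu_2$. Take

$$f_1=\Big(\frac{\sin((z-z_0)/2)}{(z-z_0)/2}\Big)^2,\qquad f_2=1-f_1.$$

Both are non-negative functions of $z$ in the unit ball of $\mathcal B_1$. The left side of (7) tends to 2, which is impossible because $\kappa<1$.

*For large $d$, the radius of $\mathcal M$ is at most $(1+\eta)^2\vartheta\sqrt d/\sigma$.* Otherwise some finite subset of $\mathcal M$ has a larger enclosing radius. Bădoiu and Clarkson [2003] show that every finite set in Euclidean space has a subset of $O(1/\eta)$ points whose enclosing radius is smaller by a factor of at most $1+\eta$. Let $c$ and $\rho$ be the center and radius of the smallest ball containing such a subset. Then

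$$(1+\eta)\,\vartheta\sqrt d/\sigma\le\rho\le\sqrt d.$$

The center $c$ is a convex combination, with positive weights, of some points $\mu_j$ of the subset at distance exactly $\rho$ from it. In particular $|c|\le d$. Let the columns of $U$ be an orthonormal basis for the span of the $\mu_j-c$, and put $w_j=U^\top(\mu_j-c)/\rho$. The dimension $k$ of this span is $O(1/\eta)$.

By (6), under $\mu_j$ the statistic $\sigma U^\top\psi_c(x)$ concentrates at $aw_j$, where

$$a=\sigma\,\frac\rho{\sqrt d}\,e^{-\rho^2/(2d)}.$$

The function $te^{-t^2/2}$ is increasing on $[0,1]$, so $a\ge(1+\eta)\vartheta(1-o(1))\ge\vartheta$. Take $f_j(x)=G_j(\sigma U^\top\psi_c(x))$, with $G_j$ from Lemma 5.3. The $G_j$ are 1-Lipschitz by (F2), so

$$\sum_j\mathbf E_{\mu_j}[f_j]\ge1+\sin\vartheta-o(1).$$

This contradicts (7).

The true mean lies in $\mathcal M$, so the error of our estimate is at most the radius of $\mathcal M$. Let $\eta\to0$ and $\vartheta\to\arcsin\kappa$. □

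**COROLLARY 5.4.** *Fix $0<\epsilon<1/2$ and let $m(d)$ be any sequence. Then $\operatorname{Bias}(d,m)$ stays bounded if and only if $\liminf\,(\log m)/\sqrt d>0$.*

PROOF. The bias is non-increasing in $m$. If $\log m=o(\sqrt d)$ along a subsequence, apply the lower bound of Theorem 5.1 to $\max(m,d^2)$. The bias diverges along that subsequence.

Conversely, suppose that the lower limit is positive but $B=\operatorname{Bias}(d,m)\to\infty$ along a subsequence. Choose $m'$ with $\log m'\sim\sqrt d/\min(\sqrt B,d^{1/4})$. Eventually $d^2\le m'\le m$, and $\log m'=o(\sqrt d)$. The upper bound gives $B\le\operatorname{Bias}(d,m')=O(\sqrt B)$, a contradiction. □

## 6. CONCLUSIONS

Without malicious traders, $d$ prices determine a Gaussian mean exactly. With any fixed positive fraction of them below one half, the number of prices needed for dimension-free error is $\exp(\Theta(\sqrt d))$. The speculation of Abernethy et al. [2014a] is borne out in that asymptotically optimal securities can be built from a robust M-estimator. Their power is limited, however, by a bandwidth that grows only logarithmically with the size of the market. The same bandwidth sets the accuracy of the maximum entropy distribution on index claims that were never traded.

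Several points are not settled here. For $m=d^a$ our constants differ by the factor $a/(a-1)$. When $\log m$ is of order $\sqrt d$, we show that the bias is bounded but do not identify its limit. Finally, our securities are defined through nets and a random projection, and we make no claim that their cost function or our estimate can be computed efficiently.
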